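# When Does Envelope Q-Learning Converge? Sharp Discount Thresholds for the Homotopy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Envelope Q-learning trains vector-valued action values with a homotopy loss, which puts weight $1-\lambda$ on a vector error and weight $\lambda$ on a utility error. Its existing theory concerns exact Bellman iteration. We ask whether descending the loss also converges, and show that it need not, even with a lookup table, deterministic transitions and vanishing step sizes. For every $\lambda\in(0,1)$, the critical discount for asynchronous convergence is $1/(1+c)$, where $c$ is the largest cosine between two preferences. Convergence is therefore guaranteed for all finite preference sets if and only if $\gamma\le 1/2$. If the utility error is squared, the exact condition becomes $\gamma\le 1/(1+\lambda(1-\lambda)^{(1-\lambda)/\lambda})$. For the squared loss we also prove that either balanced hindsight replay, or a slow increase of $\lambda$ to one under steady sampling, restores almost sure convergence at every discount.

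## 1 Introduction

In multi-objective reinforcement learning (MORL), an agent must be ready to act for any weighting of several objectives. The envelope Q-learning algorithm of Yang, Sun and Narasimhan [1] is a standard method for this problem. It stores a vector of returns for each state, action and preference. Each preference bootstraps from the best vector stored under *any* preference.

However, the analysis and the training procedure describe different processes. The analysis applies the envelope Bellman operator exactly. Training takes gradient steps on a mixture of two losses, one for the whole vector and one for its utility under its own preference. Both losses vanish at the Bellman target, so the mixture looks like a harmless aid to optimization. Is it?

In this paper we answer the question in the tabular setting, starting from two observations. (1) The mixed loss moves a vector faster along its preference than across it. The vector can then overshoot, as judged by another preference, and the envelope selects the overshoot. One backup can multiply an error by $\gamma(1+c)$. (2) An overshoot requires a rising utility. Under suitable sampling, the speed at which utilities rise contracts, even when the errors themselves do not.

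The first observation gives matching convergence theorems and counterexamples. With the loss of [1], two objectives and two preferences suffice for failure at any $\gamma>1/2$. With the squared loss and $\gamma=0.99$, the weight $\lambda=0.03$ is already unsafe. The second observation gives convergence at every discount for two natural ways of running the algorithm.

## 2 Background

A finite multi-objective Markov decision process (MOMDP) has states $s$, actions $a$, transitions $\mathcal P$, rewards $r(s,a)\in\mathbb R^m$ and discount $\gamma\in(0,1)$. Let $\Omega=\{\omega_1,\dots,\omega_n\}$, $n\ge2$, be distinct preferences in the probability simplex. With $|\cdot|$ the Euclidean norm, put
$$u_i=\omega_i/|\omega_i|,\qquad c_{ij}=u_i\cdot u_j\in[0,1],\qquad c=\max_{i\ne j}c_{ij}<1 .$$
A table $Q$ assigns a vector to each *entry* $x=(s,a,i)$, and $\|Q\|=\max_x|Q(x)|$. Let $q_i^*$ be the optimal action value for the scalar reward $u_i\cdot r$. We say that $Q_k$ *converges* if $u_i\cdot Q_k(s,a,i)\to q_i^*(s,a)$ for every entry. This is convergence to the optimum in the pseudo-metric of [1], $d(Q,Q')=\max_x|\omega_i\cdot(Q-Q')(x)|$.

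**Envelope operator.** The filter $(\mathcal HQ)(s,i)$ returns the vector $Q(s,a',i')$ with the largest $u_i$-utility. Ties are broken in a fixed order. The operator is $(\mathcal TQ)(s,a,i)=r(s,a)+\gamma\mathbb E_{s'}(\mathcal HQ)(s',i)$. It satisfies
$$u_j\cdot(\mathcal TQ)(s,a,i)\le t_j(Q)(s,a):=u_j\cdot r(s,a)+\gamma\,\mathbb E_{s'}\max_{a',i'}u_j\cdot Q(s',a',i'),\tag{1}$$
with equality when $j=i$. Each $t_j$ is $\gamma$-Lipschitz in $Q$.

**Learning rule.** For a target $y$ and residual $\delta=y-Q(x)$, the loss is $(1-\lambda)|\delta|^2+\lambda|\omega_i\cdot\delta|^p$. The *absolute loss* $p=1$ is that of [1], and $p=2$ is the *squared loss*. At step $k$, each entry in a set $U_k$ takes a gradient step:
$$Q_{k+1}(x)=Q_k(x)+\beta_k\delta+\alpha_k\lambda_k\,p\,|\omega_i\cdot\delta|^{p-1}\operatorname{sgn}(\omega_i\cdot\delta)\,\omega_i,\qquad \beta_k=2\alpha_k(1-\lambda_k).\tag{2}$$
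Here $\operatorname{sgn}0=0$. The steps $\alpha_k\in(0,1/2)$ are any fixed sequence with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The path $\lambda_k\in[0,1)$ is fixed and nondecreasing.

The target is $y=\mathcal TQ_k(x)$, as in the loss defined in [1]. For $p=2$ we also allow the sampled target $r+\gamma(\mathcal HQ_k)(s',i)$, with a fresh $s'\sim\mathcal P(\cdot\mid s,a)$. Statements about random runs hold almost surely.

**Schedules.** Write $\alpha_k(x)=\alpha_k\mathbb 1[x\in U_k]$ and $\beta_k(x)=\beta_k\mathbb 1[x\in U_k]$. A schedule is:

- *fair* if $\sum_k\beta_k(x)=\infty$ for every $x$, the usual condition for Q-learning;
- *steady* if there are $\rho>0$ and $C_0$ such that $\sum_{k\in I}\alpha_k(x)\ge\rho\sum_{k\in I}\alpha_k-C_0$ for every $x$ and every interval $I$;
- *balanced* if $\Pr[(s,a,i)\in U_k\mid\text{past}]=\mu(s,a)>0$ for all $i$ and $k$.

Drawing transitions from a fixed distribution and replaying them under uniformly chosen preferences is balanced. Any schedule whose conditional update probabilities are at least $\rho$ is steady, by martingale convergence. Since $1-\lambda_k$ is nonincreasing, summation by parts shows that a steady schedule satisfies
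$$\textstyle\sum_{k\in I}\beta_k(x)\ge\rho\sum_{k\in I}\beta_k-2C_0 .\tag{3}$$
It is therefore fair whenever $\sum\beta_k=\infty$.

### 2.1 Related Work

**Envelope methods.** Theorem 2 of [1] states that $\mathcal T$ contracts $d$, and this needs correction. Take one state, one action, zero reward and $\Omega=\{(1,0),(0,1)\}$. Let $Q$ store $(0,1)$ under the first preference and $0$ under the second. Then $d(Q,0)=0$ but $d(\mathcal TQ,\mathcal T0)=\gamma$. Exact iteration still converges, because by (1) the quantities $\max_i u_j\cdot Q(s,a,i)$ follow scalar value iteration. This principle goes back at least to convex hull value iteration [2].

Zhou, Chen and Gu [3] bound the sample complexity of exact envelope iteration on an estimated model. Wang [4] obtains near-minimax bounds by empirical planning. PD-MORL [5] adopts the operator framework of [1]. None of these works analyzes (2), and we know of no earlier convergence theorem or counterexample for it with $\lambda>0$.

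**Asynchronous learning.** Subtracting averaged noise and rescaling by a running bound are classical devices in the analysis of Q-learning [6]. Steady schedules and the separation of two time scales follow Borkar [7, 8]. The closest precedent for our counterexample is the work of Williams and Baird [9], where an update order makes asynchronous policy iteration cycle. Other tabular failures are known for nonlinear utilities [10] and for average-reward learning without local clocks [11]. Here utilities are linear, the problem is discounted, and every target is fully greedy.

## 3 Envelope Updates with the Homotopy Loss

In this section we state our results. Convergence claims hold for every MOMDP and initial table. We say that the rule *can fail* if there are a deterministic two-action MOMDP and a schedule with the following property: starting from $Q_0=0$, the greedy action $\arg\max_a\omega_1\cdot Q_k(s,a,1)$ at some fixed state is suboptimal for infinitely many $k$. This rules out convergence. Section 4 builds the counterexamples, and the supplementary material contains the remaining proofs.

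**Fixed weights.** We first hold $\lambda$ constant.

**Theorem 1 (Threshold for the Absolute Loss).** *Let $p=1$ and $\lambda_k\equiv\lambda\in(0,1)$, and fix any $\Omega$. If $\gamma(1+c)<1$, the rule converges under every fair schedule. If $\gamma(1+c)>1$, it can fail under a steady schedule.*

The threshold does not depend on $\lambda$, and it falls to $1/2$ as the preference grid is refined. Since $c<1$, convergence is guaranteed for all $\Omega$ exactly when $\gamma\le1/2$.

For the squared loss, define $\tau(0)=0$ and
$$\tau(\lambda)=\max_{0\le\xi\le1}\big(\xi-\xi^{1/(1-\lambda)}\big)=\lambda(1-\lambda)^{(1-\lambda)/\lambda}.$$

**Theorem 2 (Threshold for the Squared Loss).** *Let $p=2$ and $\lambda_k\equiv\lambda\in[0,1)$. If $\gamma(1+c\,\tau(\lambda))<1$, the rule converges under every fair schedule. If $\gamma(1+\tau(\lambda))>1$, then for some $m$ and $\Omega$ it can fail under a steady schedule.*

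So convergence is guaranteed for all $\Omega$ exactly when $\gamma\le1/(1+\tau(\lambda))$. For equal weights on the two losses, this is $\gamma\le4/5$.

Failure needs both ingredients of the algorithm. Without the utility loss, Theorem 2 gives convergence for every $\gamma$. Without the maximization over preferences, the rule also converges for every $\gamma$ (see the remark after Lemma 3).

**The homotopy path.** In [1], $\lambda$ increases to one. One might expect this limit to be the worst case, but under steady schedules it restores convergence.

**Theorem 3 (The End of the Homotopy Path).** *Let $\lambda_k\uparrow1$, and fix any $\Omega$.*

*(a) Suppose $\sum\beta_k=\infty$ and the schedule is steady. Then for every $\gamma$ the rule converges if $p=2$. It also converges if $p=1$ and the iterates are bounded, which is automatic for $\gamma<1/\sqrt2$.*

*(b) Suppose $\sum\beta_k=\infty$ and all fair schedules are allowed. For both losses, the rule converges if $\gamma(1+c)<1$ and can fail if $\gamma(1+c)>1$.*

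*(c) Suppose $\sum\beta_k<\infty$. For both losses and every $\gamma$, there is a three-state MOMDP on which the rule, started at zero, converges under no steady schedule.*

For the squared loss under steady sampling, a path $\lambda_k\uparrow1$ is thus safe if and only if $\sum\alpha_k(1-\lambda_k)=\infty$.

**Hindsight replay.** Replaying a transition under many preferences is used in [1] to save samples. It also stabilizes learning.

**Theorem 4 (Convergence under Balanced Replay).** *Let $p=2$ and $\lambda_k\equiv\lambda\in[0,1)$. Under a balanced schedule, the rule converges for every $\gamma$ and $\Omega$.*

## 4 A Hard Domain

Our domain amplifies an error as it passes up a binary tree, then feeds it back to the leaves. We describe it here with exact moves. Appendix B shows that (2) performs these moves accurately enough.

**Moves.** The domain has no self-loops, so repeatedly updating one entry $x=(s,a,i)$ leaves its target $y$ fixed. Split $Q(x)-y=\Delta^\parallel+\Delta^\perp$ along and across $u_i$.

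- *Copy* replaces $Q(x)$ by $y$. It corresponds to a long run of updates.
- *Lift* replaces $Q(x)$ by $y+\xi\Delta^\perp+\xi'\Delta^\parallel$. It corresponds to a short run. The constants $\xi,\xi'$ are given below.

**Domain.** We use a linearly independent set of *active* preferences, and describe vectors in their span by their active utilities $u_j\cdot y$. The vector $\mathbf 1$ has all these utilities equal to one. The vector $\mathbf 1_i$ has utility one for $u_i$ and zero for the other active preferences.

The states form a complete binary tree with levels $L$ (the root) down to $1$, together with three states $s^1,s^2,s^3$. Actions $\mathsf A$ and $\mathsf B$ lead to the two children of a tree state. At level 1 both lead to $s^3$. Outside the tree, both actions follow $s^3\to s^2\to s^1\to\text{root}$.

Each tree state $w$ has an active preference $i(w)$, called its *reader*. At level $\ell$,
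$$r(w,\mathsf A)=-g_\ell\mathbf 1_{i(w)},\qquad r(w,\mathsf B)=0,\qquad g_\ell>0 .$$
Rewards at $s^2$ and $s^3$ are zero. The reward $R$ at $s^1$ will have nonpositive active utilities.

Each case below has a gain $\sigma>1$. Put $\theta=\min\{\sigma-1,\gamma^2\}/5$, and call an entry *low* if all its active utilities are at most $\theta$. To *reset* a state, Copy each of its entries. If all entries of its successors are low, the results have active utilities at most $\gamma\theta$, so they are low.

**Amplification.** To an edge $(s,a)$ entering a tree state $w$, attach the entry $(s,a,i(w))$. To an edge entering $s^3$, attach $(s,a,1)$. We *fire* an edge recursively:

- If it enters $s^3$, Copy its entry.
- If it enters a tree state $w$, fire $(w,\mathsf A)$, Copy its entry, fire $(w,\mathsf B)$, and Lift its entry.

Suppose $(s^3,\mathsf A,1)$ holds $\mathbf 1$ and all other entries are low. We show by induction on the level that firing an edge $(s,a)$ into $w$ leaves $r(s,a)+\gamma Y(w)$ in its entry, where $Y(s^3)=\mathbf 1$ and $Y$ grows without bound. In both cases $g_\ell$ is chosen so that the fired $\mathsf A$-entry of $w$ has utility $2\theta$ for the reader. The fired $\mathsf B$-entry has utility at least $\gamma\ge5\theta$ for the reader. Hence the filter selects the $\mathsf A$-entry for the Copy and the $\mathsf B$-entry for the Lift, each with margin at least $\theta$.

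*Case I (Theorems 1 and 3(b)).* Take $(\xi,\xi')=(1,0)$ and $\sigma=\gamma(1+c)$. The active preferences are a pair, numbered $1,2$, with cosine $c$. The root has reader 1. An $\mathsf A$-child has the same reader as its parent, and a $\mathsf B$-child has the other one.

At level $\ell$, let $Y(w)$ have utility $\phi_\ell$ for the reader and $\psi_\ell$ for the other preference, with $\phi_0=\psi_0=1$. Set $g_\ell=\gamma\phi_{\ell-1}-2\theta$. Listing the reader first, the $\mathsf A$-entry has utilities $(2\theta,\gamma\psi_{\ell-1})$. The $\mathsf B$-entry has utility $\gamma\psi_{\ell-1}$ for the reader. The Lift moves only along $u_{i(w)}$, so
$$\phi_\ell=\gamma\psi_{\ell-1},\qquad \psi_\ell=\gamma\psi_{\ell-1}+c(\gamma\psi_{\ell-1}-2\theta)=\sigma\psi_{\ell-1}-2c\theta .$$
Since $2\theta<\sigma-1$, $\psi_\ell$ increases to infinity, and so $\phi_\ell\to\infty$. Also $g_\ell\ge\gamma^2-2\theta>0$.

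*Case II (Theorem 2).* Use objectives $0,\dots,L$. For $1\le\ell\le L$, let $\omega_\ell$ put weight $1-\epsilon$ on objective $0$ and $\epsilon$ on objective $\ell$. All these preferences are active, and level $\ell$ has reader $\ell$. They have a common pairwise cosine $c$ and a common value $\kappa=1+\lambda|\omega_\ell|^2/(1-\lambda)$, neither depending on $L$. Take
$$\xi=(1-\lambda)^{(1-\lambda)/\lambda},\qquad \xi'=\xi^\kappa,\qquad \sigma=\gamma\big(1+c(\xi-\xi')\big).$$
As $\epsilon\to0$, $\sigma\to\gamma(1+\tau(\lambda))$, so we can fix $\epsilon$ with $\sigma>1$.

Here $Y(w)=Y_\ell$ depends only on the level. Put $\psi_{\ell-1}=u_\ell\cdot Y_{\ell-1}$ and $g_\ell=\gamma\psi_{\ell-1}-2\theta$. The two fired entries differ by $g_\ell\mathbf 1_\ell$, so
$$Y_\ell=\gamma Y_{\ell-1}-\xi g_\ell\mathbf 1_\ell+(\xi-\xi')g_\ell u_\ell .$$
Relative to $\gamma Y_{\ell-1}$, utility $\ell$ falls by $\xi'g_\ell$ and every other utility rises by $c(\xi-\xi')g_\ell$. The utilities with index above $\ell$ therefore agree, and $\psi_\ell\ge\sigma\psi_{\ell-1}-2\theta$. Again $\psi_\ell$ and $g_\ell>0$ increase without bound. By induction, every utility of $Y_\ell$ is at least $\min\{c(\xi-\xi'),1-\xi'\}\,g_\ell$.

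**Feedback.** In either case, choose $L\ge2$ so that every active utility of $\gamma Y(\text{root})$ is at least $\gamma^{-2}$. Set $R=\gamma^{-2}\mathbf 1-\gamma Y(\text{root})$. One *round* has four steps:

1. Fire $(s^1,\mathsf A)$. Its entry now holds $\gamma^{-2}\mathbf 1$.
2. Reset $s^3$, then the tree states in order of increasing level.
3. Copy $(s^2,\mathsf A,1)$, which now holds $\gamma^{-1}\mathbf 1$. Reset $s^1$.
4. Copy $(s^3,\mathsf A,1)$, which now holds $\mathbf 1$. Reset $s^2$.

Each reset uses only low successors, so the round restores the starting condition. Every entry is copied at least once.

Now take a level-1 state $w$ with reader 1. Both its actions lead to $s^3$, so $\mathsf A$ is strictly worse for $\omega_1$. Yet just after $(w,\mathsf A)$ is fired, the entry $(w,\mathsf A,1)$ has utility $2\theta$ while $(w,\mathsf B,1)$ is low. The greedy action is wrong in every round.

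## 5 Conclusion

The homotopy loss changes whether envelope Q-learning converges. We found the critical discount for its absolute and squared forms, and proved that balanced replay or a slow homotopy makes the squared form converge at every discount.

These results concern tables with a fixed finite preference set and no target network. The failing schedules are adversarial, and we make no claim about how often failure occurs in practice. For the absolute loss, we have not settled the boundary $\gamma(1+c)=1$, balanced replay above the threshold, or whether boundedness can be dropped from Theorem 3(a).

---

# Supplementary Material

## A Convergence Proofs

### A.1 General Framework

Let $N_k=1+\max_{l\le k}\|Q_l\|$, and write $o(N)$ for $o(N_k)$. For a real sequence, define
$$[\![X]\!]=\limsup_k X_k^+/N_k .$$
For a finite family of sequences, take the maximum over the family. Measuring errors against $N_k$ lets us prove boundedness and convergence together.

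**Lemma 1 (Tracking).** *Let $b_k\in[0,1]$ with $\sum b_k=\infty$, and suppose*
$$X_{k+1}\le\max\{(1-b_k)X_k+b_kY_k,\ Y_k+o(1)\}+\varepsilon_k .$$
*If $\varepsilon_k=0$, then $[\![X]\!]\le[\![Y]\!]$. The same holds if $\varepsilon_k=\bar b_k\,o(N)$, where $\bar b_k\in[0,1]$ and $\sum_I b_k\ge\rho\sum_I\bar b_k-C$ on all intervals $I$, for some $\rho>0$ and $C$.*

*Proof.* Fix $M>[\![Y]\!]$ and put $Z_k=(X_k-MN_k)^+$. Since $N_k\ge1$ is nondecreasing, $Z_{k+1}\le(1-b_k)Z_k+\varepsilon_k^+$ for large $k$. Unroll this from a late time $k_0$. The initial term tends to zero, and
$$\sum_{k_0\le l<k}\bar b_l\prod_{l<h<k}(1-b_h)\le\sum_{l<k}\bar b_l\,e^{C-\rho\sum_{l<h<k}\bar b_h}\le e^{C+\rho}/\rho .$$
As $k_0$ is arbitrary, $Z_k=o(N)$. ∎

**Lemma 2 (Noise).** *Let $b_k\in[0,1]$ with $\sum b_k=\infty$. Let $\zeta_k$ be martingale differences with $|\zeta_k|\le C\alpha_kN_k$. If $W_{k+1}=(1-b_k)W_k+\zeta_k$, then $W_k=o(N)$ almost surely.*

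*Proof.* The martingale $\sum\zeta_k/N_k$ is bounded in $L^2$, so it converges. Unroll $W_k$ from $k_0$. The initial term tends to zero. The coefficient of $\zeta_l/N_l$ is $N_l\prod_{l<h<k}(1-b_h)$, which is nondecreasing in $l$ and at most $N_k$. Summation by parts bounds the sum of these terms by $N_k\sup_{k_0\le l\le l'}|\sum_{h=l}^{l'}\zeta_h/N_h|$. The supremum tends to zero as $k_0\to\infty$. ∎

**Removing noise.** For $p=2$, rule (2) reads $Q_{k+1}(x)=Q_k(x)+M_k(x)\delta$. The matrix $M_k(x)$ has eigenvalue $\beta_k(x)$ across $u_i$, and eigenvalue $\beta_k(x)+2\alpha_k(x)\lambda_k|\omega_i|^2<1$ along $u_i$. Set $W_0=0$ and
$$W_{k+1}=(I-M_k)W_k+M_k(y-\mathcal TQ_k).$$
Lemma 2, applied in each eigenspace, gives $W_k=o(N)$ under a fair schedule. The table $G_k=Q_k-W_k$ follows (2) with the noiseless target $y_k:=\mathcal TQ_k$. For $p=1$, set $G_k=Q_k$.

Write $G_k(x)=v_k(x)u_i+z_k(x)$ with $z_k(x)\perp u_i$, and put $\hat v_k(x)=u_i\cdot y_k(x)$. Then
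$$z_{k+1}=(1-\beta_k(x))z_k+\beta_k(x)y_k^\perp,\tag{4}$$
$$v_{k+1}\le\max\{(1-\beta_k(x))v_k+\beta_k(x)\hat v_k,\ \hat v_k+\alpha_k\}.\tag{5}$$
In (5), the first term covers $v_k\ge\hat v_k$ and the second covers $v_k<\hat v_k$. The same inequality holds for $(-v_k,-\hat v_k)$.

Define the errors
$$e_k(x,j)=u_j\cdot G_k(x)-q_j^*(s,a),\qquad f_k(x)=e_k(x,i).$$
Define $\hat e_k$ and $\hat f_k$ in the same way with $y_k$ in place of $G_k$. Put $E=[\![e]\!]$, which is finite. By (1) and the scalar Bellman equation,
$$[\![\hat e]\!]\le\gamma E,\qquad[\![-\hat f]\!]\le\gamma[\![-f]\!].\tag{6}$$
The second inequality follows by restricting the maximum in $t_i$ to $i'=i$.

**Lemma 3 (Only Overestimation Matters).** *Under a fair schedule, $[\![-f]\!]=[\![-\hat f]\!]=0$. If also $[\![f]\!]=0$, in particular if $E=0$, then $Q_k$ is bounded and converges. If $\gamma<1/\sqrt2$, then $Q_k$ is bounded in any case.*

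*Proof.* Lemma 1, (5) and (6) give $[\![-f]\!]\le[\![-\hat f]\!]\le\gamma[\![-f]\!]$. This proves the first claim.

Suppose $N_k\to\infty$. Then $\|Q_k\|=N_k-1$ infinitely often, so $[\![\,|G|\,]\!]=1$, while $[\![\,|y|\,]\!]\le\gamma$. Lemma 1 with (4) and (5) gives $[\![\,|z|\,]\!]\le\gamma$ and $[\![\,|v|\,]\!]\le\gamma$. Hence $1\le\sqrt2\gamma$, which proves the last claim.

If $[\![f]\!]=0$, then $f_k=o(N)$. Unboundedness would now give $v_k=o(N)$, and so $1\le\gamma$. Thus $N_k$ is bounded, $f_k\to0$ and $W_k\to0$. ∎

*Remark.* If the filter maximizes over actions only, then $[\![\pm\hat f]\!]\le\gamma[\![\pm f]\!]$ for both signs. The same proof gives convergence for every $\gamma$.

### A.2 Convergence below the Thresholds

*Proof of convergence in Theorems 1 and 3(b).* Let $j\ne i$. The quantity $e_k(x,j)-c_{ij}f_k(x)$ equals $u_j\cdot z_k(x)$ plus a constant. By (4), it is averaged with weights $\beta_k(x)$ toward $\hat e_k(x,j)-c_{ij}\hat f_k(x)$. Lemmas 1 and 3 and (6) give $[\![e(x,j)-c_{ij}f(x)]\!]\le\gamma E$. By (5), also $[\![f]\!]\le\gamma E$. Hence $E\le\gamma(1+c)E$, so $E=0$ and Lemma 3 applies. ∎

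*Proof of convergence in Theorem 2.* Put $\kappa_i=1+\lambda|\omega_i|^2/(1-\lambda)\le1/(1-\lambda)$. Fix $x$, and write $b_k=\beta_k(x)$ and $\kappa=\kappa_i$. Then $f_k$ is averaged toward $\hat f_k$ with weights $\kappa b_k$. Define the slower average $\tilde f_{k+1}=(1-b_k)\tilde f_k+b_k\hat f_k$, with $\tilde f_0=0$. By (4), $e_k(x,j)-c_{ij}(f_k-\tilde f_k)$ is averaged toward $\hat e_k(x,j)$ with weights $b_k$. Hence
$$[\![e(x,j)]\!]\le\gamma E+c\,[\![f-\tilde f]\!]\qquad(j\ne i).\tag{7}$$

Fix $\epsilon>0$. By (6) and Lemma 3, there is a $k_0$ such that for all $l\ge k_0$,
$$-\epsilon N_l\le\hat f_l\le(\gamma E+\epsilon)N_l,\qquad 1-\kappa b_l\ge(1-b_l)^{\kappa+\epsilon}.$$
Unrolling gives $f_k-\tilde f_k=\sum_{k_0\le l<k}(w'_l-w_l)\hat f_l+o(1)$, where
$$w_l=b_l\prod_{l<h<k}(1-b_h),\qquad w'_l=\kappa b_l\prod_{l<h<k}(1-\kappa b_h).$$
Over the update times of $x$, the ratio $w'_l/w_l$ is nondecreasing. So the positive differences occupy a final segment $J$ of these times, and their sum telescopes:
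$$\sum_l(w_l'-w_l)^+=\prod_{h\in J}(1-b_h)-\prod_{h\in J}(1-\kappa b_h)\le\max_{0\le\xi\le1}(\xi-\xi^{\kappa+\epsilon}).$$
The negative differences have total size at most one. Letting $\epsilon\to0$ yields $[\![f-\tilde f]\!]\le\tau(\lambda)\gamma E$. With (7) and $[\![f]\!]\le\gamma E$, we get $E\le\gamma(1+c\tau(\lambda))E$. So $E=0$ and Lemma 3 applies. ∎

### A.3 The End of the Homotopy Path

*Proof of Theorem 3(a).* The schedule is fair by (3). The claim about $\gamma<1/\sqrt2$ is in Lemma 3.

For a scalar table $V$, write $Vu+z$ for the table $x\mapsto V(x)u_i+z(x)$. Define $\Phi_z(V)(s,a,i)=t_i(Vu+z)(s,a)$. Since $c_{ij}\in[0,1]$, the map $\Phi_z$ is a monotone $\gamma$-contraction in the supremum norm. It is also $\gamma$-Lipschitz in $z$, so its fixed point is Lipschitz in $z$. Let $V_k$ be the fixed point for $z_k$, and put $\bar Q_k=V_ku+z_k$. By (4) and $\lambda_k\to1$,
$$\|V_{k+1}-V_k\|=O(\beta_kN_k)=\alpha_k\,o(N).$$

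*Step 1: $v_k$ tracks $V_k$.* For some $\eta\in(0,1)$ and all large $k$, (5) and its mirror image hold with $\eta\alpha_k(x)$ in place of $\beta_k(x)$. For $p=2$, this is because the weight along $u_i$ is at least $2\alpha_k(x)|\omega_i|^2$. For $p=1$, a nonzero residual $\hat v_k-v_k$ produces a step of size at least $\alpha_k(x)\lambda_k|\omega_i|$, and residuals are bounded by assumption.

Also $|\hat v_k-V_k|\le\gamma\|v_k-V_k\|+o(N)$. Apply Lemma 1 to $\pm(v_k-V_k)$ with $\bar b_k=\alpha_k$. It gives $[\![\,|v-V|\,]\!]\le\gamma[\![\,|v-V|\,]\!]$. Thus $\|Q_k-\bar Q_k\|=o(N)$.

*Step 2: $V_k$ barely rises.* By Step 1 and (1),
$$u_j\cdot y_k(s,a,i)\le V_k(s,a,j)+o(N)=u_j\cdot\bar Q_k(s,a,j)+o(N),$$
and $\hat v_k=V_k+o(N)$. Let $Q'=V_ku+z_{k+1}$. By (4),
$$Q'(x)=(1-\beta_k(x))\bar Q_k(x)+\beta_k(x)y_k(x)+\beta_k\,o(N).\tag{8}$$
Therefore
$$\max_i u_j\cdot Q'(s,a,i)\le\max_i u_j\cdot\bar Q_k(s,a,i)+\beta_k\,o(N).$$
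It follows that $\Phi_{z_{k+1}}(V_k)\le V_k+\varepsilon_k$ for some $0\le\varepsilon_k=\beta_k\,o(N)$. Iterating the monotone contraction gives $V_{k+1}\le V_k+\varepsilon_k/(1-\gamma)$.

*Step 3: errors contract.* Let $\bar e_k$ be the errors of $\bar Q_k$. By Step 1, $[\![\bar e]\!]=E$. We have $\bar Q_{k+1}=Q'+(V_{k+1}-V_k)u$ and $c_{ij}\ge0$. So Step 2 and (8) give
$$\bar e_{k+1}(x,j)\le(1-\beta_k(x))\bar e_k(x,j)+\beta_k(x)\hat e_k(x,j)+\beta_k\,o(N).$$
Lemma 1 with (3) and (6) yields $E\le\gamma E$. Lemma 3 completes the proof. ∎

*Proof of Theorem 3(c).* Take one action and a chain $s_0\to s_1\to s_2$, with $s_2$ absorbing. The only nonzero reward is $r(s_1)=c_{12}u_1-u_2$, which is orthogonal to $u_1$. The entries of $s_2$ stay zero. So the entry $x$ of $s_1$ for preference 1 equals $\big(1-\prod_{l<k}(1-\beta_l(x))\big)r(s_1)$.

Put $\pi=\prod_l(1-\beta_l)>0$. The $u_2$-utility of this entry always exceeds $q_2^*(s_1)$ by at least $\pi(1-c_{12}^2)$. Hence the target utility at $s_0$ for preference 2 always exceeds $q_2^*(s_0)$ by at least $\gamma\pi(1-c_{12}^2)$. If the rule converged, every late update would raise that entry's utility by at least a constant times $\alpha_k$. Under a steady schedule these increases have infinite sum, a contradiction. ∎

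### A.4 Balanced Replay

*Proof of Theorem 4.* The schedule is fair. Theorem 2 covers $\lambda=0$, so assume every $\kappa_i>1$.

This time we also treat the choice of $U_k$ as noise. Writing $\mu=\mu(s,a)$, let
$$\bar M_k(x)=\beta_k\mu\,\big(I+(\kappa_i-1)u_iu_i^{\top}\big),\qquad\zeta_k=Q_{k+1}-Q_k-\bar M_k(\mathcal TQ_k-Q_k).$$
Lemma 2 applies to $W_{k+1}=(I-\bar M_k)W_k+\zeta_k$. The new table $G_k=Q_k-W_k$ satisfies $G_{k+1}=G_k+\bar M_k(\mathcal TQ_k-G_k)$. It differs from the earlier one by $o(N)$, so $E$ is unchanged.

Define
$$D_k(s,a,j)=t_j(G_k)(s,a)-u_j\cdot G_k(s,a,j),\qquad X_k(s,a,j)=\mu(\kappa_j-1)D_k(s,a,j),$$
and put $\Gamma_k=\max_{s,a,j}X_k^+$. Thus $\Gamma_k$ measures the largest upward speed due to the utility loss. By (1), for all $i$ and $j$,
$$u_j\cdot G_{k+1}(s,a,i)\le(1-\beta_k\mu)\,u_j\cdot G_k(s,a,i)+\beta_k\mu\,t_j(G_k)(s,a)+\beta_k\big(\Gamma_k+o(N)\big).\tag{9}$$

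Let $h=\max_i u_j\cdot G_k(s,a,i)$. Then $t_j(G_k)(s,a)\le h+D_k(s,a,j)$ and $\mu D_k(s,a,j)\le\Gamma_k/(\kappa_j-1)$. So the right side of (9) is at most $h+\beta_k\big(\tfrac{\kappa_j}{\kappa_j-1}\Gamma_k+o(N)\big)$. This holds at every $(s,a)$, and therefore
$$t_j(G_{k+1})\le t_j(G_k)+\beta_k\Big(\frac{\gamma\kappa_j}{\kappa_j-1}\Gamma_k+o(N)\Big).$$
Meanwhile $u_j\cdot G_k(s,a,j)$ changes by $\beta_k\big(\mu\kappa_jD_k(s,a,j)+o(N)\big)$. Subtract, and multiply by $\mu(\kappa_j-1)$:
$$X_{k+1}\le(1-\beta_k\mu\kappa_j)X_k+\beta_k\mu\kappa_j\big(\gamma\Gamma_k+o(N)\big).$$
Lemma 1 gives $[\![\Gamma]\!]\le\gamma[\![\Gamma]\!]$, so $\Gamma_k=o(N)$. Now (9) and Lemma 1 give $E\le\gamma E$, and Lemma 3 applies. ∎

## B Details of the Hard Domain

### B.1 Realizing the Moves

**Lemma 4 (Approximate Moves).** *Assume $\sum\beta_k=\infty$, and that $\lambda_k$ is a positive constant or tends to one. Fix $K>\eta>0$. From any sufficiently late time, repeated updates of an entry with fixed target $y$ and $|Q(x)-y|\le K$ can perform each of the following with error at most $\eta$:*

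*(i) a Copy, using steps with $\sum\beta_k\ge1$;*

*(ii) a Lift with $(\xi,\xi')=(1,0)$, if $\lambda_k\to1$;*

*(iii) a Lift with $\xi'=\xi^{\kappa_i}$ for a given $\xi\in(0,1)$, if $p=2$ and $\lambda$ is constant.*

*If $p=1$ and $\lambda$ is constant, then (i) and the Lift in (ii) are possible with $(K,\eta)$ replaced by $(\nu K,\nu\eta)$, for every sufficiently small $\nu>0$. For constant $\lambda$, the duration $\sum\alpha_k$ of each move is bounded independently of its starting time.*

*Proof.* Each update multiplies $\Delta^\perp$ by $1-\beta_k$. For $p=2$, it multiplies $\Delta^\parallel$ by $1-\beta_k-2\alpha_k\lambda_k|\omega_i|^2$. For $p=1$, the new $|\Delta^\parallel|$ is at most $\max\{|\Delta^\parallel|-\alpha_k\lambda_k|\omega_i|,\ \alpha_k\}$. In both cases, from a late start, a bounded duration makes $|\Delta^\parallel|\le\eta/2$, and further updates preserve this.

For (i), continue until also $\sum\beta_k\ge1+\log(2K/\eta)$. For (ii), stop at once. The accumulated $\sum\beta_k$ tends to zero as the starting time grows, so $\Delta^\perp$ changes by at most $\eta/2$. For (iii), stop when $\sum\beta_k$ first reaches $\log(1/\xi)$. As the steps vanish, the two products of multipliers tend to $\xi$ and $\xi^{\kappa_i}$.

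In the scaled case, reaching $|\Delta^\parallel|\le\nu\eta/2$ takes duration $O(\nu K)$. During this time $\Delta^\perp$ changes by $O(\nu^2K^2)$, which is at most $\nu\eta/2$ for small $\nu$. ∎

### B.2 Failure above the Thresholds

*Proof of failure in Theorems 1, 2 and 3(b).* Repeat the round of Section 4, performing each move with error at most $\eta$. For Theorem 1, scale all rewards, vectors and tolerances by the factor $\nu$ of Lemma 4.

*Errors do not accumulate.* Suppose a round starts with $\mathbf 1+\varepsilon$ in $(s^3,\mathsf A,1)$, where $|\varepsilon|\le\theta/4$, and with all other entries low. Copy and Lift are affine maps that commute with a common translation of the old value and the target. Also, both children of a tree state are at the same distance from $s^3$. So, as long as the filter makes the intended selections, each vector written outside a reset equals
$$\text{its exact value}+\gamma^h\varepsilon+\text{an error of norm at most }C\eta .$$
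Here $h\ge1$ is an integer and $C\ge1$ depends only on $L$.

Choose $\eta$ with $C\eta\le(1-\gamma)\theta/4$. All these vectors are then within $\theta/4$ of their exact values. The selection margins are at least $\theta$, so by induction over the moves every selection is the intended one. Resets produce active utilities at most $\gamma\theta+\eta\le\theta$. The round therefore ends in the condition with which it began. At the level-1 state of Section 4, action $\mathsf A$ has utility at least $7\theta/4>\theta$, so it is still greedy once in every round.

*The moves remain available.* Choose $K_0\ge(\max|r|+\theta)/(1-\gamma)$ that exceeds by $\theta$ the norm of every exact vector written outside a reset. By induction, between moves all entries and targets have norm at most $K_0$. So Lemma 4 applies with $K=2K_0$.

*The schedule is admissible.* Each entry receives $\sum\beta_k\ge1$ in each round, so the schedule is fair. For constant $\lambda$, rounds have bounded duration and each entry receives duration at least $1/2$ per round. The schedule is then steady.

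*Initialization.* Let $\Psi(s^3)=\mathbf 1$ and $\Psi=0$ elsewhere, and start from $Q_0(s,a,i)=\Psi(s)$. The identical vectors at $s^3$ do not affect the first round. Until Lemma 4 applies, update only $(\text{root},\mathsf B,1)$. Its residual is zero because $L\ge2$, so the table does not change.

Finally, apply potential shaping [12]: replace $r(s,a)$ by $r(s,a)+\gamma\Psi(s')-\Psi(s)$, and $Q_k(s,a,i)$ by $Q_k(s,a,i)-\Psi(s)$. Residuals, filter selections, greedy actions and optimal actions are unchanged. The run now starts from $Q_0=0$. ∎
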